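# Sharp Error Bounds for the Recomposition of Takayama's Index from Subgroup Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mergane, Haidara, Seck and Lo proposed to rebuild the Takayama index of a population from the indices of its subgroups and an estimate of the decomposability gap. We determine, up to absolute constants, how accurately this can be done from local reports. Each of $K\ge2$ subgroups with known shares reports exactly its Takayama index, its mean, its headcount ratio, and $d$ decomposable indices chosen by a central office. The subgroup distribution functions are continuous and strictly increasing, with finite variance and mean at least the poverty line. For equal shares and $d$ above an absolute constant, the least worst-case root mean square error has order $d^{-3/2}$ if the $d$ indices are fixed in advance, $d^{-2}$ if they are chosen adaptively, $K^{-1/2}d^{-2}$ if they are drawn at random in advance, and $K^{-1}d^{-5/2}$ if they are both adaptive and random. We find the exact orders for every vector of shares, and two rounds of questions always suffice. Allowing arbitrary yes/no questions improves only the first rate, to $d^{-2}$.

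**Keywords.** Takayama's index; decomposability gap; lower bounds; adaptive and random information; transportation inequality.

## 1. Introduction

### 1.1. Background, motivations and objectives

This paper studies how much must be known about the subgroups of a population in order to compute its Takayama index [16]. We use the index in the form given by Mergane, Haidara, Seck and Lo [15]. For a poverty line $Z$ and a continuous income distribution function (cdf) $F$ with mean $\mu(F)$, it is

$$
T(F)=1-\frac{2}{\mu(F)}\int_0^Z t\,(1-F(t))\,dF(t). \tag{1.1}
$$

Takayama's censored version and the Sen and Shorrocks indices are treated in Section 4.

Let the population consist of $K\ge2$ subgroups with known shares $p_i>0$ and cdf's $F_i$, so that $F=\sum_ip_iF_i$. An index $\int f\,dF$, such as a Foster–Greer–Thorbecke (FGT) index [4], is *decomposable*: its global value is the share-weighted average of its local values. For $T$, these two quantities differ by the *decomposability gap*

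$$
gd=T(F)-\sum_{i=1}^Kp_iT(F_i).
$$

Haidara and Lo [10] studied the statistical estimation of such gaps, and [15] extended their theory to $T$. The purpose is to work locally and still report the global index. The empirical gap, however, is computed from the pooled individual incomes. We ask how well it can be computed from a limited number of local figures.

Suppose that each subgroup reports its own index, mean and headcount ratio, and then answers $d$ questions from a central office. Estimating $gd$ is then the same as estimating $T(F)$. A question asks either for a decomposable index or for a yes/no answer. Put

$$
\alpha=\sum_{i\ne j}p_ip_j,\qquad 
\beta=\Big(\sum_ip_i^2(1-p_i)^2\Big)^{1/2},\qquad 
\gamma=\Big(\sum_{i\ne j}p_i^2p_j^2\Big)^{1/2}.
$$

We have $\gamma\le\beta\le\alpha\le K\gamma$. For equal shares, $\alpha,\beta,\gamma$ have orders $1$, $K^{-1/2}$, $K^{-1}$.

Over the class of cdf's defined in Subsection 1.2, and for $d$ above an absolute constant, the least worst-case root mean square error has the following order.

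| Scheme | Decomposable questions | Binary questions, or both kinds |
|---|---|---|
| fixed, deterministic | $\alpha\,d^{-3/2}$ | $\alpha\,d^{-2}$ |
| adaptive, deterministic | $\alpha\,d^{-2}$ | $\alpha\,d^{-2}$ |
| fixed, random | $\beta\,d^{-2}$ | $\beta\,d^{-2}$ |
| adaptive, random | $\gamma\,d^{-5/2}$ | $\gamma\,d^{-5/2}$ |

*Table 1. The constants do not depend on $K$, $p$ or $d$. If only binary questions are allowed, the upper bound in the last row is proved for $d\ge3\log_2K$.*

The work has two parts.

(a) We construct schemes that attain each entry (Theorem 1). For comparison, fixed tables of income brackets give only $\alpha/d$.

(b) We prove that no scheme does better, however many rounds it uses (Theorem 2).

Three of the exponents have precedents. The closest work is that of Gopalan, Meka, Raghavendra, Singhal and Wigderson [8]. They show that two parties holding the laws of independent $X,Y\in[0,1]$ need to exchange $\varepsilon^{-2/5}$ bits, up to logarithms, to estimate $\mathbb E|X-Y|$ within $\varepsilon$ with constant probability. This is essentially the last binary entry for two equal subgroups. The exponent $3/2$ is that of Gluskin's width of $W_1^2$ in the uniform norm [7], and it reappears in the approximate rank of convex functions [9]. The exponent $2$ for deterministic binary questions is that of the metric entropy of convex functions [2]. Multi-party bounds for the related second frequency moment, under relative error, are in [18]. The four types of schemes are compared for linear problems in [13].

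To our knowledge, the sharp dependence on the number and the shares of the subgroups is new. So are the rates for adaptive or random real-valued questions, even when $K=2$. Counting bits cannot give lower bounds for these, since the answers are exact real numbers and one report, $T(F_i)$, is nonlinear. Our main tool is Lemma 2, which handles linear answers, binary answers and this nonlinear report together.

The rest of this section sets out the model. Section 2 contains the constructions and Section 3 the lower bounds. Section 4 gives applications, and Section 5 concludes.

### 1.2. Notation and reporting schemes

We measure income in units of the poverty line, so $Z=1$. The letters $c,C$ denote positive absolute constants. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm. Set

$$
H(F)=F(1),\qquad Q(F,G)=\int_0^1(1-F(t))(1-G(t))\,dt .
$$

Integration by parts turns (1.1) into

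$$
T(F)=1-\frac{Q(F,F)-(1-H(F))^2}{\mu(F)}. \tag{1.2}
$$

We take (1.2) as the definition for every law on $[0,\infty)$ with finite positive mean.

Let $\mathcal F$ be the class of continuous cdf's on $[0,\infty)$ that are strictly increasing and have finite variance and mean at least $1$. Apart from the lower bound on the mean, these are the regularity conditions of [15].

In a *scheme*, the office first receives the *basic reports* $(T(F_i),\mu(F_i),H(F_i))$. It then puts at most $d$ questions to each subgroup and announces a number $\widehat T$. Different subgroups may receive different questions.

- A *decomposable question* asks for the exact value of $\int f\,dF_i$, where $f$ is a Borel function of at most linear growth.
- A *binary question* asks whether $F_i$ belongs to a given measurable set of laws.

A *random* scheme may use a random seed, and a *deterministic* one may not. A scheme is *fixed* if its questions depend only on $p$ and the seed. In an *adaptive* scheme they may also depend on everything received so far from all subgroups. All rules are jointly measurable and are defined for all strings of reports and answers. The *error* of a scheme is

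$$
\sup_{F_1,\dots,F_K\in\mathcal F}\big(\mathbb E(\widehat T-T(F))^2\big)^{1/2},
$$

where the expectation is over the seed.

The basic reports determine $\mu(F)$, $H(F)$ and every $Q(F_i,F_i)$. Moreover,

$$
T(F)=1-\frac{\sum_ip_i^2Q(F_i,F_i)-(1-H(F))^2+V}{\mu(F)},
\qquad V=\sum_{i\ne j}p_ip_jQ(F_i,F_j). \tag{1.3}
$$

Thus only $V$ has to be estimated.

## 2. The recomposition of Takayama's index

We begin with some notation. Divide the orthonormal Haar basis of $L^2[0,1]$ into blocks. Block $0$ is the constant function. Block $l\ge1$ consists of the $2^{l-1}$ Haar functions with supports of length $2^{1-l}$, each positive on the left half of its support. The coefficient of $1-F$ on a basis function $h$ is

$$
\int_0^1(1-F)h\,dt=\int\Big(\int_0^{\min(t,1)}h(s)\,ds\Big)\,dF(t).
$$

Hence every finite linear combination of coefficients is a decomposable index. In block $l\ge1$, the inner integrals are tents of height $2^{-(l+1)/2}$ over disjoint intervals. The vector $\theta_l$ of coefficients in block $l$ is therefore nonnegative, and

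$$
|\theta_l|_1\le2^{-l/2}\qquad(l\ge0). \tag{2.1}
$$

Fix an integer $L\ge0$, and put $D=2^L$ and $\Lambda=3L+\lceil\log_2K\rceil$. Let $\theta=(\theta_l)_{l\le\Lambda}\in\mathbb R^M$, where $M=2^\Lambda\le2KD^3$, and write $\theta^i$ for the vector of $F_i$. By Parseval's identity and (2.1),

$$
V'=\sum_{i\ne j}p_ip_j\langle\theta^i,\theta^j\rangle
\quad\text{satisfies}\quad 
|V-V'|\le\alpha2^{-\Lambda}\le\gamma D^{-3}. \tag{2.2}
$$

Let $W$ be the diagonal matrix that multiplies block $l$ by

$$
w_l=2^{L-l}\quad(l\le L),\qquad w_l=2^{(l-L)/3}\quad(l>L).
$$

All weights are at least $1$. Summing geometric series gives

$$
|W^{-1}\theta|^2\le 3/D,\qquad \operatorname{tr}W^{-4}\le3D. \tag{2.3}
$$

**Theorem 1.** *There are absolute constants $C$ and $d_0$ with the following property. Let $K\ge2$, let the shares be arbitrary, and let $d\ge d_0$. For each entry $e$ of Table 1 there is a scheme of the corresponding type, with at most two rounds of questions, such that*

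$$
\big(\mathbb E(\widehat T-T(F))^2\big)^{1/2}\le\frac{C\,e}{\mu(F)}
$$

*for all laws $F_1,\dots,F_K$ on $[0,\infty)$ with finite positive means. In particular, its error over $\mathcal F$ is at most $Ce$. The schemes of the second column can be taken purely binary, provided in the last row that $d\ge3\log_2K$.*

The proof combines known devices: the treatment of widths block by block [14], matrices built from polynomials over finite fields [3], random projections [1], and the debiasing identity of [8]. We also use the following theorem of Kashin [12] and Garnaev and Gluskin [5]. *For $1\le m\le n$ there is an $m\times n$ matrix such that every $v$ in its kernel satisfies*

$$
|v|^2\le C\,\frac{\log(en/m)}{m}\,|v|_1^2. \tag{2.4}
$$

The following lemma describes what the first round yields about one subgroup.

**Lemma 1.** *Both statements hold with decomposable questions only, and also with binary questions only.*

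*(a) At most $CD$ fixed deterministic questions determine a vector $\hat\theta$ with $|W(\theta-\hat\theta)|\le C/D$. In the binary case we also have $|\langle\theta,\theta'\rangle-\langle\hat\theta,\hat\theta'\rangle|\le CD^{-2}$ for any two laws.*

*(b) With $D$ further fixed random questions, one obtains a random vector $z$ such that*

$$
\mathbb Ez=\theta,\qquad \operatorname{Cov}z\preceq CD^{-3}W^{-2}.
$$

**Proof.** *(a), decomposable questions.* Ask for the $D$ coefficients in blocks $l\le L$. For $l=L+r\le\Lambda$ with $1\le r\le3L$, ask for the $m_r=\lceil D/r^2\rceil$ linear forms of $\theta_l$ given by (2.4). This makes at most $6D$ questions.

Let $\hat\theta_l$ be the vector of least Euclidean norm among those that fit the answers and satisfy (2.1). By (2.4),

$$
w_l^2|\theta_l-\hat\theta_l|^2\le C\,2^{2r/3}\,\frac{r^3}{D}\,2^{-l}=Cr^32^{-r/3}D^{-2}.
$$

For $r>3L$ put $\hat\theta_l=0$, so that $w_l^2|\theta_l-\hat\theta_l|^2\le D^{-1}2^{-r/3}$. Each of the two series sums to at most $CD^{-2}$.

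*(a), binary questions.* Round each coordinate of $\theta_l$ down to a multiple of $\delta_l=D^{-3/2}/w_l$. The rounded block is described by at most $n=2^l$ nonnegative integers with sum at most $m=2^{-l/2}/\delta_l$. There are at most $\binom{n+\lfloor m\rfloor}{n}$ possibilities. The logarithm of this number is at most both $n\log(e(n+m)/n)$ and $m\log(e(n+m)/m)$.

- For $l=L-s$, we have $n=D2^{-s}$ and $m=D2^{3s/2}$. The first bound is at most $CD(1+s)2^{-s}$.
- For $l=L+r$, we have $n=D2^r$ and $m=D2^{-r/6}$. The second bound is at most $CD(1+r)2^{-r/6}$.

So $\hat\theta$ takes at most $2^{CD}$ values, and $CD$ binary questions identify it. Further,

$$
|W(\theta-\hat\theta)|^2\le D\cdot D^{-3}+\sum_{l>L}w_l^2\delta_l2^{-l/2}
\le D^{-2}\Big(1+\sum_{r\ge1}2^{-r/6}\Big).
$$

Since $\hat\theta$ also satisfies (2.1),

$$
|\langle\theta,\theta'\rangle-\langle\hat\theta,\hat\theta'\rangle|\le2\sum_l2^{-l/2}\delta_l\le CD^{-2}.
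$$

*(b)* Put $v=W(\theta-\hat\theta)$, and let $R=C/D$ be the bound on $|v|$ from (a). Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_D\in\mathbb R^M$ and ask for the numbers $\langle W\theta,\xi_k\rangle$. The office can then compute $\eta_k=\langle v,\xi_k\rangle$ and

$$
z=\hat\theta+\frac1D\sum_{k=1}^D\eta_kW^{-1}\xi_k .
$$

The vector $\eta_k\xi_k$ has mean $v$ and covariance $|v|^2I+vv^{\mathsf T}\preceq2R^2I$. This gives the claim.

With binary questions, draw further independent standard normal variables $\zeta_k$ and use instead

$$
\eta_k=\sqrt{\pi/2}\;R\,\operatorname{sign}\Big(\langle v,\xi_k\rangle+\sqrt{R^2-|v|^2}\,\zeta_k\Big).
$$

The sign depends only on the subgroup's law and the seed, so it is the answer to a fixed random binary question. Again $\eta_k\xi_k$ has mean $v$, and its second moment matrix is $(\pi/2)R^2I$. ∎

**Proof of Theorem 1.** By (1.3), it suffices to estimate $V$. In the last three rows, and in the binary case of the first, (2.2) allows us to estimate $V'$ instead.

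*Fixed deterministic schemes.* With binary questions, Lemma 1(a) shows that $\sum_{i\ne j}p_ip_j\langle\hat\theta^i,\hat\theta^j\rangle$ is within $C\alpha D^{-2}$ of $V'$.

With decomposable questions, ask for all coefficients in blocks $l\le L$. For $l=L+r$ with $1\le r\le L/2$, choose a prime $q$ between $2^{(L-r)/2}$ and twice that number. As $q^6\ge2^l$, we can label the coordinates of the block by distinct polynomials $P_k$ of degree at most $5$ over $\mathbb F_q$. Define a matrix with $q^2$ rows by

$$
A_{(u,v),k}=q^{-1/2}\,\mathbf 1\{P_k(u)=v\},\qquad (u,v)\in\mathbb F_q^2,
$$

and ask each subgroup for $A\theta_l^i$. The matrix $A^{\mathsf T}A$ has unit diagonal, and its other entries lie in $[0,5/q]$. Hence

$$
|\langle A\theta^i_l,A\theta^j_l\rangle-\langle\theta^i_l,\theta^j_l\rangle|\le5\cdot2^{-l}/q\le5D^{-3/2}2^{-r/2}.
$$

The blocks $l>3L/2$ contribute at most $2D^{-3/2}$ to $Q(F_i,F_j)$, and we omit them. At most $5D$ questions therefore give $V$ within $15\alpha D^{-3/2}$.

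*Adaptive schemes.* Suppose the first round has produced vectors $z^1,\dots,z^K$, and put $e^i=z^i-\theta^i$. Ask subgroup $i$ for the single decomposable index

$$
\langle\theta^i,u^i\rangle,\qquad u^i=\sum_{j\ne i}p_jz^j .
$$

The office can now compute the left side of the identity

$$
2\sum_ip_i\langle\theta^i,u^i\rangle-\sum_{i\ne j}p_ip_j\langle z^i,z^j\rangle
=V'-\sum_{i\ne j}p_ip_j\langle e^i,e^j\rangle. \tag{2.5}
$$

With $z^i=\hat\theta^i$, the last sum is at most $C\alpha D^{-2}$ in absolute value. This settles the second row for decomposable questions. Its binary entry follows from the first row.

For the fourth row, take $z^i$ from Lemma 1(b), independently for the different subgroups, and write $\Gamma_i=\operatorname{Cov}z^i$. The $e^i$ are independent and centred. By (2.3),

$$
\mathbb E\Big(\sum_{i\ne j}p_ip_j\langle e^i,e^j\rangle\Big)^2
=2\sum_{i\ne j}p_i^2p_j^2\operatorname{tr}(\Gamma_i\Gamma_j)\le C\gamma^2D^{-5}. \tag{2.6}
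$$

If only binary questions are allowed, the second-round answer must be rounded. It lies in $[-|u^i|,|u^i|]$, because $|\theta^i|\le1$. So $b$ binary questions locate it within $2^{-b}|u^i|$. Also, $\mathbb E|z^j|^2\le1+CMD^{-3}\le CK$. Rounding thus adds at most

$$
C2^{-b}\sqrt K\,\alpha\le C2^{-b}K^{3/2}\gamma
$$

to the root mean square error. We take $b=\lceil\frac32\log_2K+\frac52L\rceil$, which is at most $d/2+CD$ when $d\ge3\log_2K$.

*Fixed random schemes.* With the same random $z^i$, use $\sum_{i\ne j}p_ip_j\langle z^i,z^j\rangle$. Its difference from $V'$ is

$$
2\sum_ip_i\Big\langle e^i,\sum_{j\ne i}p_j\theta^j\Big\rangle+\sum_{i\ne j}p_ip_j\langle e^i,e^j\rangle .
$$

By independence and (2.3), the first term has second moment at most

$$
C\sum_ip_i^2D^{-3}\,\frac{(1-p_i)^2}{D}=C\beta^2D^{-4}.
$$

The second term is covered by (2.6), since $\gamma\le\beta$.

Every scheme above puts at most $CD+d/2$ questions to each subgroup. Taking for $D$ the largest power of two with $CD\le d/2$ completes the proof. ∎

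## 3. Lower bounds for the estimation of the gap

### 3.1. Introduction

We construct a family of populations in which subgroup $i$ is described by a vector $x^i$. Its basic report reveals $|x^i|$, and a decomposable question reveals a linear form of $x^i$. The gap depends on the scalar products $\langle x^i,x^j\rangle$. We then show that the office cannot learn enough about these products.

### 3.2. Notation

Divide $[0,1]$ into $N$ equal cells. Let

$$
P(s)=1-12s+30s^2-20s^3
$$

be the Legendre polynomial of degree three on $[0,1]$. It is bounded by $1$ in absolute value and orthogonal to all polynomials of degree at most two. Its primitive $\phi(s)=\int_0^sP$ vanishes at $0$ and $1$ and is orthogonal to affine functions.

For $a,x\in\mathbb R^N$ with $\sum_ka_k=4N$ and $|x_k|\le a_k$, let $F_{a,x}$ have density

$$
\frac14+\frac{a_k+x_kP(Nt-k+1)}{16}\quad\text{on the $k$th cell},\qquad 
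\frac12e^{1-t}\quad\text{for }t>1 .
$$

Then $F_{a,x}\in\mathcal F$. Its headcount ratio is $1/2$, and its mean lies in $[1,3/2]$ and does not depend on $x$.

On the $k$th cell, $F_{a,0}$ is affine and $F_{a,x}-F_{a,0}=x_k\phi(Nt-k+1)/(16N)$. Consequently,

$$
Q(F_{a,x},F_{a',x'})=Q(F_{a,0},F_{a',0})+c_0N^{-3}\langle x,x'\rangle,
\qquad c_0=\frac1{256}\int_0^1\phi^2. \tag{3.1}
$$

Take $F_i=F_{a^i,x^i}$ and regard the $a^i$ as known. The basic report of subgroup $i$ is then equivalent to $|x^i|$. The answer to a decomposable question is affine in $x^i$, and its linear part does not depend on $a^i$.

By (1.3) and (3.1), a scheme with error $\varepsilon$ yields an estimate $\widehat B$ of

$$
B=\sum_{i\ne j}p_ip_j\langle x^i,x^j\rangle
\quad\text{with}\quad 
\big(\mathbb E(\widehat B-B)^2\big)^{1/2}\le\delta:=\frac{3N^3\varepsilon}{2c_0}. \tag{3.2}
$$

This holds for all admissible $x^1,\dots,x^K$. The estimate is a function of the seed and of the *record* $\tau$, which lists the norms $|x^i|$ and all answers.

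Let $\mathcal N$ be the standard Gaussian law on $\mathbb R^N$, and let $\mathcal N_4$ be this law conditioned on $[-4,4]^N$. Truncated Gaussian priors are a classical tool for lower bounds on random methods [11]. For a law $\nu$ on $\mathbb R^N$, put

$$
\Delta(\nu)^2=\min\{\mathbb E|x-g|^2:\ x\sim\nu,\ g\sim\mathcal N\}.
$$

The map $\nu\mapsto\Delta(\nu)^2$ is convex. Talagrand's inequality [17] states that

$$
\Delta(\nu)^2\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N). \tag{3.3}
$$

Finally, $e_1,\dots,e_N$ is the standard basis of $\mathbb R^N$, and $p(S)=\sum_{i\in S}p_i$.

### 3.3. The theoretical result

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $K\ge2$, all shares and all $d\ge1$, the error over $\mathcal F$ is at least:*

1. *$c\,\alpha\,d^{-3/2}$ for every fixed deterministic scheme with decomposable questions;*
2. *$c\,\alpha\,d^{-2}$ for every deterministic scheme;*
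3. *$c\,\beta\,d^{-2}$ for every fixed scheme;*
4. *$c\,\gamma\,d^{-5/2}$ for every scheme.*

*In parts 2–4, decomposable and binary questions may be mixed.*

Before the proof, we show that each vector is still close to a standard Gaussian vector after the office has seen the whole record.

**Lemma 2.** *Let $N=1000d$ and $a^i=(4,\dots,4)$. Let the $x^i$ be independent with law $\mathcal N_4$, and let $\tau$ be the record of a deterministic adaptive scheme with questions of both kinds. Given $\tau$, the $x^i$ are independent, and their conditional laws $\nu_i$ satisfy*

$$
\mathbb E\,\Delta(\nu_i)^2\le N/25 .
$$

**Proof.** Given the earlier entries, each entry of the record is a function of a single $x^i$, whose index is determined by those entries. Conditional independence follows by induction.

Fix $i$, condition on all $x^j$ with $j\ne i$, and write $x=x^i$. The questions put to subgroup $i$ now depend only on $|x|$ and on its own earlier answers. We may give the office more information. By adding questions and applying Gram–Schmidt orthogonalization, we may assume that there are exactly $d$ binary answers $b\in\{0,1\}^d$ and exactly $d$ linear answers $y_k=\langle u_k,x\rangle$, with $u_1,\dots,u_d$ orthonormal.

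Complete these vectors measurably to an orthogonal matrix $U$, which is a function of $(b,|x|,y_1,\dots,y_d)$. Put $y=U^{\mathsf T}x$.

*Step 1: comparison with a Gaussian law.* Fix a string $b$, and run the scheme on an arbitrary $x\in\mathbb R^N$, answering the binary questions according to $b$. This defines a map $x\mapsto y=Y_b(x)$, which we claim preserves $\mathcal N$.

Indeed, let $x\sim\mathcal N$. Given $|x|$ and $y_1,\dots,y_k$, the projection of $x$ on $\{u_1,\dots,u_k\}^\perp$ is uniform on the sphere of squared radius $|x|^2-\sum_{m\le k}y_m^2$. This follows by induction from rotation invariance, because $u_{k+1}$ is determined by the conditioning variables. The successive coordinates of $Y_b(x)$ therefore have the same conditional laws as those of $x$ in a fixed basis, which proves the claim.

A standard normal variable lies in $[-4,4]$ with probability greater than $\exp(-10^{-4})$. Thus $\mathcal N_4\le e^{10^{-4}N}\mathcal N$. For the true answers and every Borel set $A$, it follows that

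$$
\mathbb P(\text{the binary answers are }b,\ y\in A)\le\mathcal N_4(Y_b^{-1}A)\le e^{10^{-4}N}\mathcal N(A).
$$

Let $\mathbb P_0$ be the law under which $b$ is uniform and $y\sim\mathcal N$ independently. The true law of $(b,y)$ has density at most $e^\kappa$ with respect to $\mathbb P_0$, where

$$
\kappa=d\log2+10^{-4}N\le N/1000 . \tag{3.4}
$$

*Step 2: replacing the observed coordinates.* Write $y=(y',y'')\in\mathbb R^d\times\mathbb R^{N-d}$ and $\sigma=(b,y',|y''|)$. Then $\sigma$ determines $U$ and $\tau$. Adjoin an independent standard Gaussian vector $(g',g'')$, and set

$$
\tilde x=U\Big(g',\ |g''|\,\frac{y''}{|y''|}\Big).
$$

Under $\mathbb P_0$, the direction of $y''$ is uniform and independent of $\sigma$. So under $\mathbb P_0$, the vector $\tilde x$ has law $\mathcal N$ and is independent of $\sigma$.

The true law of $(\sigma,\tilde x)$ has density at most $e^\kappa$ with respect to this product law. The chain rule for relative entropy gives $\mathbb E\,\mathrm{KL}(\mathcal L(\tilde x\mid\sigma)\,\|\,\mathcal N)\le\kappa$. By (3.3),

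$$
\mathbb E\,\Delta(\mathcal L(\tilde x\mid\sigma))^2\le2\kappa. \tag{3.5}
$$

*Step 3: the cost of the replacement.* We have

$$
|x-\tilde x|^2=|y'-g'|^2+\rho^2,\qquad \rho=|y''|-|g''| .
$$

Under $\mathbb P_0$, the two terms are independent, and $\mathbb E_0e^{|y'-g'|^2/8}=2^{d/2}$. The variable $\rho$ is a centred $\sqrt2$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\mathbb E_0e^{\lambda\rho}\le e^{\lambda^2}$ for all real $\lambda$. With an independent standard normal variable $\zeta$,

$$
\mathbb E_0e^{\rho^2/8}=\mathbb E_0e^{\zeta\rho/2}\le\mathbb Ee^{\zeta^2/4}=\sqrt2 .
$$

Jensen's inequality and the density bound now give

$$
\exp\big(\mathbb E|x-\tilde x|^2/8\big)\le e^\kappa2^{(d+1)/2}\le e^{2\kappa}.
$$

Hence $\mathbb E|x-\tilde x|^2\le16\kappa$. By (3.4), (3.5) and the triangle inequality,

$$
\mathbb E\,\Delta(\mathcal L(x\mid\sigma))^2\le(4+\sqrt2)^2\kappa\le N/25 .
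$$

This holds for every value of $(x^j)_{j\ne i}$. Since $\tau$ is a function of $\sigma$ and these vectors, the convexity of $\Delta^2$ finishes the proof. ∎

**Proof of Theorem 2.** We first draw the consequences of Lemma 2 needed for parts 2–4. Write $\Delta_i=\Delta(\nu_i)$, let $\Sigma_i$ be the covariance matrix of $\nu_i$, and put

$$
G_{ij}=N-\sqrt N(\Delta_i+\Delta_j)-2\Delta_i\Delta_j .
$$

By the Cauchy–Schwarz inequality, for all $i,j$,

$$
\mathbb EG_{ij}\ge N\big(1-\tfrac25-\tfrac2{25}\big)\ge N/2. \tag{3.6}
$$

Couple $x\sim\nu_i$ optimally with $g\sim\mathcal N$. If $v$ is a unit eigenvector of $\Sigma_i$ with eigenvalue $\lambda$, comparison of standard deviations gives $(\sqrt\lambda-1)^2\le\mathbb E\langle x-g,v\rangle^2$. Summing over an eigenbasis, we get $\|\Sigma_i^{1/2}-I\|_{\mathrm{HS}}\le\Delta_i$ in the Hilbert–Schmidt norm. Therefore

$$
\operatorname{tr}(\Sigma_i^{1/2}\Sigma_j^{1/2})\ge G_{ij},\qquad
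\operatorname{tr}(\Sigma_i\Sigma_j)=\|\Sigma_i^{1/2}\Sigma_j^{1/2}\|_{\mathrm{HS}}^2\ge\frac1N\big(\operatorname{tr}(\Sigma_i^{1/2}\Sigma_j^{1/2})\big)^2 .
$$

With (3.6), this gives

$$
\mathbb E\operatorname{tr}\Sigma_i\ge N/2,\qquad \mathbb E\operatorname{tr}(\Sigma_i\Sigma_j)\ge N/4. \tag{3.7}
$$

For a random scheme, we apply these bounds for each value of the seed and then average.

*Part 4.* Draw the $x^i$ as in Lemma 2, and condition on the seed and $\tau$. Expand $B$ around the conditional means $m^i$. By independence, the quadratic term $\sum_{i\ne j}p_ip_j\langle x^i-m^i,x^j-m^j\rangle$ is orthogonal to the constant and linear terms. As $\widehat B$ is now constant, (3.2) and (3.7) give

$$
\delta^2\ge2\sum_{i\ne j}p_i^2p_j^2\,\mathbb E\operatorname{tr}(\Sigma_i\Sigma_j)\ge\gamma^2N/2 .
$$

Thus $\varepsilon\ge c\gamma d^{-5/2}$.

*Part 2.* Use the same prior. The set of $(x^1,\dots,x^K)$ that produce a given record is a product set. For almost every record, its $i$th factor carries $\nu_i$. Hence it carries *every* coupling of $\nu_1,\dots,\nu_K$. On this set $\widehat B$ is constant and, the scheme being deterministic, $|B-\widehat B|\le\delta$. The means of $B$ under any two couplings therefore differ by at most $2\delta$.

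Under the independent coupling, the mean of $\langle x^i,x^j\rangle$ for $i\ne j$ is $\langle m^i,m^j\rangle\le\Delta_i\Delta_j$. For the second coupling, draw one $g\sim\mathcal N$ and couple every $x^i$ optimally to it. The mean of $\langle x^i,x^j\rangle$ is then at least

$$
N-\sqrt N(\Delta_i+\Delta_j)-\Delta_i\Delta_j .
$$

So $2\delta\ge\sum_{i\ne j}p_ip_jG_{ij}$ almost surely. By (3.6), $2\delta\ge\alpha N/2$, and $\varepsilon\ge c\alpha d^{-2}$.

*Part 3.* If $S$ is a uniformly random subset of $\{1,\dots,K\}$, then $\mathbb E[\mathbf 1_{i\in S}\,p(S^c)^2]\ge(1-p_i)^2/8$. We can therefore fix $S$ with

$$
p(S^c)^2\sum_{i\in S}p_i^2\ge\beta^2/8 .
$$

Draw the $x^i$, $i\in S$, as in Lemma 2, and let $\tau$ be the record of these subgroups alone. Fix a cell $k$. For all $j\notin S$, put $a^j=4Ne_k$ and $x^j=\pm Ne_k$, with a common sign. Since the scheme is fixed, $\tau$ depends neither on $k$ nor on the sign.

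The two values of $B$ differ by

$$
4Np(S^c)\sum_{i\in S}p_ix^i_k .
$$

The difference of the two values of $\widehat B$ is a function of $k$, the seed and $\tau$. It estimates this quantity with root mean square error at most $2\delta$. Conditional independence gives

$$
4\delta^2\ge16N^2p(S^c)^2\sum_{i\in S}p_i^2\,\mathbb E(\Sigma_i)_{kk}.
$$

Averaging over $k$ and using (3.7), we find $4\delta^2\ge N^2\beta^2$. Thus $\varepsilon\ge c\beta d^{-2}$.

*Part 1.* Now take $N=2d$. Let $\Pi_i$ be the orthogonal projection onto the common kernel of the linear parts of the questions put to subgroup $i$. Then $\operatorname{tr}\Pi_i\ge N/2$. By averaging, choose first a set $S$ and then a cell $k$ such that

$$
p(S)p(S^c)\ge\alpha/4,\qquad \sum_{i\in S}p_i(\Pi_i)_{kk}\ge p(S)/2 .
$$

For $i\in S$, put $v^i=\sqrt N\,\Pi_ie_k$. Since $|v^i|_1\le\sqrt N|v^i|\le N$, there is an $a^i$ for which both $v^i$ and $-v^i$ are admissible. For $j\notin S$, put $a^j=4Ne_k$ and $x^j=Ne_k$.

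Compare the population with $x^i=v^i$ for all $i\in S$ to the population with $x^i=-v^i$ for all $i\in S$. They have the same record, while their values of $B$ differ by

$$
4Np(S^c)\sum_{i\in S}p_iv^i_k\ \ge\ \alpha N^{3/2}/2. \tag{3.8}
$$

Hence $2\delta\ge\alpha N^{3/2}/2$, and $\varepsilon\ge c\alpha d^{-3/2}$. ∎

## 4. Applications

**A – Grouped data.** The usual local reports are counts and income totals in brackets, as in Gastwirth's bounds for the Gini index [6], and FGT indices of orders $0$, $1$ and $2$ at various poverty lines. Each corresponds to a piecewise polynomial $f$ of degree at most two, with at most two break points. The best fixed deterministic scheme made of $d$ such questions has error of order $\alpha/d$.

For the upper bound, the values $F_i(k/d)$, $1\le k\le d$, determine $F_i$ within $1/d$ in $L^1[0,1]$. They therefore determine $V$ within $2\alpha/d$.

For the lower bound, repeat the proof of part 1 with $N=4d$. For each subgroup, at least half of the cells have none of its break points in their interior. Some cell $k$ thus has this property for a set $S'\subset S$ with $p(S')\ge p(S)/2$. Put $v^i=Ne_k$ on $S'$ and $v^i=0$ on $S\setminus S'$. As $P$ is orthogonal to quadratics, the two populations again have the same record. The left side of (3.8) is now at least $\alpha N^2/2$, so $\varepsilon\ge c\alpha/d$.

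These reports therefore lose a factor of order $\sqrt d$ against the explicit fixed scheme of Theorem 1.

**B – Survey samples.** Let $K$ and $F_1,\dots,F_K\in\mathcal F$ be fixed, and sample $n$ individuals independently, as in [15]. Let $\mathbb F_n$ be the empirical cdf, $\mu_n$ the sample mean, and $X_{1,n}\le\dots\le X_{q,n}$ the incomes of the poor. The statistic of [15] is

$$
T_n=1+\frac1n-\frac2{\mu_nn^2}\sum_{j\le q}(n-j+1)X_{j,n}.
$$

For $\mathbb F_n$, the numerator in (1.2) equals $n^{-2}\sum_{j\le q}(2n-2j+1)X_{j,n}$. Hence $0\le T_n-T(\mathbb F_n)\le1/n$.

Apply Theorem 1 to the empirical shares and the empirical subgroup laws, with $d=d_n$ decomposable questions. The recomposed value $\widehat T_n$ satisfies $\sqrt n(\widehat T_n-T_n)\to0$ in probability as soon as $d_n$ grows faster than

$$
n^{1/3},\qquad n^{1/4},\qquad n^{1/4},\qquad n^{1/5}
$$

in the four rows of Table 1, respectively. Every limit law at scale $\sqrt n$ for $T_n$ or for the empirical gap then holds for its recomposed version. These conditions are sufficient. We do not claim that they are necessary, since Theorem 2 concerns the worst case over $\mathcal F$.

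**C – Comparison with other indices.** Put $\mu^*=\int\min(t,1)\,dF$, $H=H(F)$ and $Q=Q(F,F)$. Takayama's original index, which is the Gini index of the censored income $\min(X,1)$, the Sen index and the Shorrocks index are, respectively,

$$
1-\frac{Q}{\mu^*},\qquad 
2(1-\mu^*)-\frac{1-2\mu^*+Q}{H},\qquad 
1-Q .
$$

Let the basic report consist of the chosen index, $\mu^*$ and $H$. Fix $0<h\le1/2$. Restrict $\mathcal F$ by $\mu^*\ge h$ for the first index, and by $H\ge h$ for the second.

As in (1.3), the only unknown is $V$, and its coefficient has absolute value between $1$ and $1/h$. In the family of Subsection 3.2, $H=1/2$, while $\mu^*$ is at least $1/2$ and does not depend on $x$. Both proofs therefore apply. Table 1 holds for these three indices, with upper constants depending on $h$.

## 5. Conclusion

The small gaps found in [15] are properties of the data examined there. Over $\mathcal F$, no rule based on the basic reports alone has error below $c\alpha$, and Table 1 gives the exact order of the improvement that $d$ further questions can bring. With equal shares, deterministic schemes gain nothing from a large number of subgroups, while fixed random schemes gain a factor $\sqrt K$. One follow-up decomposable index per subgroup then gains a further factor $\sqrt{Kd}$, and additional rounds change only the constant.

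The constants have not been optimized, and the lower bounds for random schemes concern the root mean square error. The proofs use the fact that the index is quadratic in $F$ once a few decomposable indices are known. We leave open the corresponding problem for Kakwani indices of higher order.
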